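\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Fundamental limitations of monotonic tracking\\ with general linear controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study monotonic tracking of continuous-time single-input single-output plants by general two-parameter linear controllers, assuming that the closed loop is strictly proper and that the controller order is at least the plant order minus one. We give a necessary and sufficient feasibility condition for each controller order, number of feedforward zeros and decay rate. It contains Taghavian's condition, which covers controllers without feedforward zeros. For plants that have zeros, none of them real, the fastest decay rate with $n$ closed-loop poles and at most $d$ feedforward zeros is $2\sqrt{d(2n-d)}/T+O(\sqrt n)$. Here $T$ is the duration of the shortest positive impulse train whose Laplace transform vanishes at the plant zeros. If such a plant is strictly proper, the optimum over all linear controllers therefore grows linearly in $n$, against $O(\sqrt n)$ without feedforward zeros. For almost every location of the zeros, we determine this optimum up to an error that tends to zero.
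\end{abstract}

\begin{IEEEkeywords}
Linear control systems, Monotonic tracking, Two-parameter controllers, External positivity, Laguerre polynomials.
\end{IEEEkeywords}

\section{Introduction}
A performance bound is most informative when no controller can avoid it. A bound derived for one control structure may reflect the plant, or it may reflect the structure, and the two cases call for different decisions by the designer. This paper separates them for the trade-off between speed and controller order in monotonic tracking.

\subsection{Monotonic tracking systems}
A loop tracks monotonically if its step response approaches the set point without reversing direction. Darbha~\cite{darbha} proved that some two-parameter controller achieves this exactly when the plant has no real non-negative zero, with no bound on the order. For a fixed order, designs are available from sufficient conditions on zeros and poles~\cite{LCM}, and time-domain constraints can be imposed through non-negative polynomials once the poles have been selected~\cite{henrion}. Duality has been used to bound overshoot when the order is free~\cite{wenczel}.

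The closest work is that of Taghavian~\cite{tag}. For controllers whose feedforward numerator is a constant, and whose order allows arbitrary pole placement, \cite[Theorem~1]{tag} shows that monotonic tracking is feasible exactly when a transformed plant numerator has no non-negative root. For a plant whose only zeros are $u\pm iv$, $v>0$, the fastest decay rate with $n$ closed-loop poles is then
\begin{equation}\label{eq:old}
-u+v\sqrt{n-2}.
\end{equation}

\subsection{The role of feedforward zeros}
Every linear time-invariant controller with $n_c$ states can be written as
\begin{equation}\label{eq:controller}
G(s)U(s)=N(s)R(s)-F(s)Y(s),\qquad \deg G=n_c,\quad \deg F,\deg N\le n_c,
\end{equation}
where $U$ is the control signal, $R$ the reference and $Y$ the measurement. Conversely, \eqref{eq:controller} has a realization with $n_c$ states. We call the roots of $N$ feedforward zeros. They cost no extra states.

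It is shown in~\cite{tag} that a constant $N$ loses nothing when the order is unrestricted. This leaves open whether \eqref{eq:old}, and the minimum orders found there, are limits for all linear controllers. We show that they are not, and we find the limits that are.

\subsection{Contributions}
Suppose the closed loop is strictly proper and $n_c$ is at least the plant order minus one. Theorem~\ref{thm:feas} decides feasibility under the constraint $\deg N\le d$ by a linear matrix inequality with as many free variables as the plant has zeros. The case $d=0$ is \cite[Theorem~1]{tag}. For strictly proper plants, the case $d=n_c$ covers all linear controllers with $n_c$ states.

We then solve this condition asymptotically for plants that have zeros, none of them real. The fastest decay rate $\alpha^\star$ satisfies
\[
T\alpha^\star=2\sqrt{d(2n-d)}+O(\sqrt n)
\]
uniformly in $d$, where $T$ is a time determined by the zeros (Theorem~\ref{thm:law}). If the plant is also strictly proper and all linear controllers are allowed, then for almost every location of the zeros,
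\[
T\alpha^\star=2n-2\gamma n^{1/3}+4+\kappa+o(1),
\]
where $-\gamma=-2.3381\ldots$ is the largest zero of the Airy function $\operatorname{Ai}$, and $\kappa$ is the value of a finite-dimensional convex problem (Theorem~\ref{thm:sharp}). For every strictly proper plant of this kind, the minimum order grows linearly in the required decay rate, while the controllers of~\cite{tag} need an order that grows at least quadratically (Corollary~\ref{cor:order}).

The use of coincident real poles, and the shift that turns a decay constraint into stability, come from~\cite{tag}. The time $T$ is familiar from input shaping~\cite{singer}, where positive impulse trains cancel prescribed modes. Battagliola and Peralta~\cite{BP} recently used Laguerre zeros and squared polynomials to minimize the variance of matrix-exponential distributions with real poles, and found a quadratic gain over the Erlang law. Their problem has no prescribed zeros.

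\subsection{Organization}
Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:feas} proves the feasibility condition. Section~\ref{sec:limits} derives the limits on zeros, speed and order, and Section~\ref{sec:conclusion} concludes. The lemmas and corollaries are proved in the Appendix.

\subsection{Notation}
Polynomials are real, and zeros are listed with multiplicity. We write $\mathfrak L^{-1}$ for the inverse Laplace transform, $\E$ for expectation and $\succeq0$ for positive semi-definiteness. The arcsine probability measure on $[0,1]$ is $d\omega(t)=dt/(\pi\sqrt{t(1-t)})$. The letters $c$ and $C$ in estimates denote positive constants that may change from line to line. Our decay rates are positive for stable systems, opposite to the sign convention of~\cite{tag}.

\section{Monotonic tracking control}\label{sec:problem}
\subsection{Problem statement}
The plant is
\[
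H_{\rm o}(s)=K_{\rm o}\frac{B(s)}{A_{\rm o}(s)},\qquad B(s)=\prod_{i=1}^m(s-z_i),
\]
with $A_{\rm o}$ monic of degree $n_{\rm o}\ge m$. With the controller \eqref{eq:controller}, the transfer function from $R$ to $Y$ is
\[
H=K_{\rm o}NB/A,\qquad A=A_{\rm o}G+K_{\rm o}BF.
\]
The loop is required to be well posed, which means that $A$ has degree $n=n_{\rm o}+n_c$. We normalize $A$ to be monic.

\begin{problem}[Monotonic tracking]\label{prob:1}
Given the plant, integers $0\le d\le n_c$ and a rate $\alpha\ge0$, find a controller \eqref{eq:controller} with $\deg N\le d$ such that
\begin{itemize}
\item[(i)] all roots of $A$ lie in $\re s<-\alpha$,
\item[(ii)] the step response of $H$ is monotonic,
\item[(iii)] $H(0)=1$.
\end{itemize}
\end{problem}

The following assumption is in force unless stated otherwise.

\begin{assumption}\label{ass}
1) $K_{\rm o}\ne0$, and $A_{\rm o}$ and $B$ are coprime. 2) $n_c\ge n_{\rm o}-1$. 3) $r:=n-m-d\ge1$.
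\end{assumption}

For $d=0$ these conditions are also used in~\cite{tag}. The third makes $H$ strictly proper, and it holds automatically for strictly proper plants.

\subsection{Problem objectives}
Given (i) and (iii), objective (ii) says that $H$ is \emph{externally positive}, that is, $\mathfrak L^{-1}\{H\}\ge0$. When all poles coincide, the impulse response is an exponential times a polynomial, and its sign is governed by a classical result.

\begin{proposition}[Markov--Luk\'acs {\cite[\S1.21]{szego}}]\label{prop:ML}
A polynomial of degree at most $D$ is non-negative on $[0,\infty)$ if and only if it is a sum of terms $p(t)^2$ and $tp(t)^2$, each of degree at most $D$.
\end{proposition}

\subsection{An equivalent problem}
Pole placement removes the plant poles from the problem.

\begin{problem}\label{prob:2}
Given $B$, integers $d\ge0$ and $n>m+d$, and $\alpha\in\mathbb R$, find $N\neq0$ of degree at most $d$ and a monic $A$ of degree $n$, with all roots in $\re s<-\alpha$, such that $NB/A$ is externally positive.
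\end{problem}

\begin{lemma}\label{lem:equiv}
For $\alpha\ge0$, Problem~\ref{prob:1} is feasible if and only if Problem~\ref{prob:2} is. The ``only if'' part also holds when $n_c<n_{\rm o}-1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:equiv}.
\end{proof}

Rescaling time and multiplying by an exponential preserve the sign of an impulse response. Feasibility of Problem~\ref{prob:2} is therefore unchanged by
\begin{equation}\label{eq:inv}
(z_i,\alpha)\mapsto(\lambda z_i+\lambda',\ \lambda\alpha-\lambda'),\qquad \lambda>0,\ \lambda'\in\mathbb R.
\end{equation}

\section{Feasibility}\label{sec:feas}
Put $D=m+d=n-r$, write $B(s-\alpha)=\sum_{j=0}^mb_js^{m-j}$, and define
\[
Q_k(t)=\sum_{j=0}^m\frac{b_j\,t^{k+j}}{(r-1+k+j)!},\qquad k=0,\dots,d.
\]
Let $\mathcal L$ be the real span of these polynomials. If $N(s-\alpha)=\sum_kw_ks^{d-k}$ and $Q=\sum_kw_kQ_k$, termwise inversion gives
\begin{equation}\label{eq:laplace}
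\mathfrak L^{-1}\left\{\frac{N(s)B(s)}{(s+\alpha)^n}\right\}=e^{-\alpha t}t^{r-1}Q(t).
\end{equation}

\begin{theorem}\label{thm:feas}
The following statements are equivalent.
\begin{itemize}
\item[(a)] Problem~\ref{prob:2} is feasible.
\item[(b)] Some $Q\in\mathcal L$ has degree $D$ and no root in $[0,\infty)$.
\item[(c)] The only vector $(c_0,\dots,c_D)\in\mathbb R^{D+1}$ satisfying
\begin{gather}
\sum_{j=0}^m\frac{b_j\,c_{k+j}}{(r-1+k+j)!}=0,\qquad k=0,\dots,d,\label{eq:rec}\\
[c_{i+j}]_{0\le i,j\le\lfloor D/2\rfloor}\succeq0,\qquad [c_{i+j+1}]_{0\le i,j\le\lfloor (D-1)/2\rfloor}\succeq0\label{eq:hankel}
\end{gather}
is zero.
\end{itemize}
If $Q$ in (b) is taken positive, then the corresponding $N$ and $A=(s+\alpha+\epsilon)^n$ solve Problem~\ref{prob:2} for all small $\epsilon>0$.
\end{theorem}
\begin{proof}
By \eqref{eq:inv} we may take $\alpha=0$.

\textit{(a) implies (b):} Let $h=\mathfrak L^{-1}\{NB/A\}\ge0$. This function is analytic and not identically zero. Since $A=s^n+a_1s^{n-1}+\dots+a_n$ is stable, every $a_k$ is positive. Multiplying $NB/A$ by $A/s^n$ gives
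\[
q(t):=\mathfrak L^{-1}\{NB/s^n\}=h(t)+\sum_{k=1}^na_k\int_0^t\frac{(t-\tau)^{k-1}}{(k-1)!}h(\tau)\,d\tau>0,\qquad t>0.
\]
The polynomial $q$ has degree $n-1$, because $N(0)B(0)=a_n\int_0^\infty h>0$.

If $\deg N<d$, then $q(0)=0$, and replacing $N$ by $(1+\epsilon s)N$ replaces $q$ by $q+\epsilon q'$. The ratio $q'/q$ tends to $+\infty$ at $0^+$ and to $0$ at infinity, so it is bounded below. For small $\epsilon>0$, the new polynomial is thus still positive on $(0,\infty)$ and of degree $n-1$. Repeating this step, we reach $\deg N=d$. Then $Q=q/t^{r-1}\in\mathcal L$ also has $Q(0)\ne0$.

\textit{(b) implies (a):} Choose the sign so that $Q>0$ on $[0,\infty)$. Then $Q(t)\ge c(1+t)^D$ there. The impulse response of $NB/(s+\epsilon)^n$ is $e^{-\epsilon t}t^{r-1}$ times a polynomial of degree at most $D$, whose coefficients tend to those of $Q$ as $\epsilon\to0$. It is therefore non-negative for small $\epsilon$.

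\textit{(b) is equivalent to (c):} Consider the cone of polynomials of degree at most $D$ that are non-negative on $[0,\infty)$. Its interior consists of those of degree exactly $D$ that are positive on $[0,\infty)$. So (b) fails exactly when $\mathcal L$ misses the interior. By separation, this happens exactly when some non-zero linear functional vanishes on $\mathcal L$ and is non-negative on the cone. Let $c_i$ be its value on $t^i$. The first requirement is \eqref{eq:rec}, and the second is \eqref{eq:hankel} by Proposition~\ref{prop:ML}.
\end{proof}

For $d=0$ and $\alpha=0$, the space $\mathcal L$ is spanned by $Q_0$, and $s^mQ_0(1/s)$ is a multiple of the transformed numerator of~\cite{tag}. Condition (b) then reduces to \cite[Theorem~1]{tag}. For every $d$, the equations \eqref{eq:rec} leave $m$ free variables in \eqref{eq:hankel}.

\section{Fundamental limitations}\label{sec:limits}
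Let $\alpha^\star(n,d)$ be the supremum of the rates for which Problem~\ref{prob:2} is feasible. The constraint on the poles is strict, so the problem is feasible exactly when $\alpha<\alpha^\star(n,d)$. If $\alpha<-\max_i\re z_i$, all $b_j$ are positive and $\sum_kQ_k$ satisfies (b). Hence
\begin{equation}\label{eq:trivial}
\alpha^\star(n,d)\ge-\max_i\re z_i.
\end{equation}

\subsection{The location of plant zeros}
Feedforward zeros already help at low orders.

\begin{example}[A third-order plant]
Let $n_{\rm o}=3$, $z_{1,2}=2\pm i$ and $\alpha=0$. With $d=0$, formula \eqref{eq:old} requires $n\ge7$, that is, four controller states. Now take $n_c=d=2$ and $N=2s^2-3s+24$. Then $n=5$, $r=1$ and $NB=2s^4-11s^3+46s^2-111s+120$, so
\[
Q=2-11t+23t^2-\tfrac{37}2t^3+5t^4=\tfrac1{32}\left[(8-22t+11t^2)^2+t^2(76-108t+39t^2)\right].
\]
Since $108^2<4\cdot76\cdot39$, this polynomial is positive. By Theorem~\ref{thm:feas}, two states suffice. \hfill$\square$
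\end{example}

There is nevertheless a sector in which zeros cannot be tolerated.

\begin{corollary}\label{cor:sector}
If Problem~\ref{prob:1} is feasible with $r\ge1$, whether or not $n_c\ge n_{\rm o}-1$, then every plant zero satisfies
\[
\pi(\re z_i+\alpha)\le(2n+1)|\im z_i|.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

A real zero $z_i$ thus caps the rate at $-z_i$ for every order, as is known~\cite{tag}, while $\alpha^\star=\infty$ if $m=0$. The growth of $\alpha^\star$ is of interest in the remaining case, which we assume from now on.

\begin{assumption}\label{ass:zeros}
$m\ge2$ and no $z_i$ is real.
\end{assumption}

Let $V$ be the $m$-dimensional space of real solutions of $B(-d/dt)\phi=0$. It is spanned by the real and imaginary parts of the functions $t^ke^{-z_it}$, with $k$ below the multiplicity of $z_i$, and it is invariant under translation and differentiation. A compactly supported real measure annihilates $V$ exactly when its Laplace transform vanishes at the plant zeros, with their multiplicities.

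\begin{definition}
Let $T$ be the infimum of the numbers $\ell$ such that some probability measure on $[0,\ell]$ annihilates $V$. Let $\mathcal E$ be the set of non-zero $\phi\in V$ that are non-negative on $[0,T]$. For $\phi\in\mathcal E$ with $\phi'(T)=-1$, put
\[
\kappa(\phi)=\frac T\pi\int_0^T\log\frac{T-t}{\phi(t)}\,\frac{dt}{t^{1/2}(T-t)^{3/2}},
\]
and let $\kappa$ be the infimum of these values.
\end{definition}

\begin{lemma}\label{lem:T}
Under Assumption~\ref{ass:zeros}, the following hold.
\begin{itemize}
\item[(i)] $\max_i\pi/|\im z_i|\le T\le\sum_{\im z_i>0}\pi/\im z_i$. The infimum $T$ is attained by a finitely supported measure $\mu$ with atoms at $0$ and $T$.
\item[(ii)] Every $\phi\in\mathcal E$ vanishes at the atoms of $\mu$, and some $\phi\in\mathcal E$ has $\phi'(0)>0>\phi'(T)$.
\item[(iii)] $\kappa<\infty$, and $\kappa>-\infty$ if and only if $\phi'(T)\ne0$ for all $\phi\in\mathcal E$.
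\item[(iv)] $\kappa$ is finite for Lebesgue-almost every choice of the $m/2$ zeros in the upper half-plane.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:T}.
\end{proof}

Exceptional configurations exist. For the zeros $\pm i,\pm3i$ we have $T=\pi$ and $\sin^3t\in\mathcal E$, so $\kappa=-\infty$.

The map \eqref{eq:inv} sends $T$ to $T/\lambda$, and it lowers both $T\alpha^\star$ and $\kappa$ by $\lambda'T/\lambda$. To evaluate $\kappa$ we use
\begin{equation}\label{eq:log}
-\int_0^1\frac{\log|1-w(1-t)|}{1-t}\,d\omega(t)=2-2\re\sqrt{1-w},\qquad w\in\mathbb R.
\end{equation}
To prove this, drop the modulus and the real part, and let $w\in\mathbb C\setminus[1,\infty)$. Both sides vanish at $0$ and have derivative $(1-w)^{-1/2}$. Taking real parts and letting $\im w\downarrow0$ gives \eqref{eq:log} by monotone convergence.

\begin{example}[Plants with two zeros]\label{ex:pair}
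For $z_{1,2}=u\pm iv$, $v>0$, we have $T=\pi/v$, and $\mathcal E$ consists of the positive multiples of $e^{-ut}\sin vt$. For $u=0$ and $v=\pi$, apply \eqref{eq:log} to the factors of $\sin(\pi y)/(\pi y)=\prod_{k\ge1}(1-y/k)(1+y/k)$, with $y=1-t$. Together with \eqref{eq:inv}, this gives $\kappa=\kappa_0-\pi u/v$, where
\[
\kappa_0=2\sum_{k\ge1}\left(2-\sqrt{1-1/k}-\sqrt{1+1/k}\right)\approx1.509.
\]
In particular, $\kappa$ is finite for every such pair. \hfill$\square$
\end{example}

\subsection{Closed-loop decay rate}
We rely on four lemmas. In these lemmas, and in the proofs of the two theorems below, we use \eqref{eq:inv} to normalize
\begin{equation}\label{eq:norm}
T=1,\qquad \re z_i>0\ \text{ for all }i.
\end{equation}
Every function in $V$ is then bounded on $[0,\infty)$, and so are its derivatives. We also fix $K>0$ such that
\begin{equation}\label{eq:growth}
|\phi^{(k)}(t+s)|\le Ce^{K|s|}\max_{j<m}|\phi^{(j)}(t)|,\qquad \phi\in V,\ k\le m,\ s,t\in\mathbb R.
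\end{equation}

Let $\X(n,r)$ be the class of random variables on $[0,\infty)$ with a density $x^{r-1}Q(x)e^{-x}$, where $\deg Q\le n-r$. The first lemma restates Theorem~\ref{thm:feas} in these terms.

\begin{lemma}\label{lem:dual}
Let $\alpha>0$. If Problem~\ref{prob:2} is feasible, some $X\in\X(n,r)$ has $\E\phi(X/\alpha)=0$ for all $\phi\in V$. If it is infeasible, some non-zero $\phi\in V$ has $\E\phi(X/\alpha)\ge0$ for all $X\in\X(n,r)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

The second lemma describes where these variables can concentrate.

\begin{lemma}\label{lem:conc}
Let $1\le r\le n$, $S=\sqrt{n^2-r^2}$ and $\lambda_n=1/(4\sqrt n)$. The following hold, with an absolute constant $C$.
\begin{itemize}
\item[(i)] Every $X\in\X(n,r)$ satisfies $\E X\le2n-1$, $\E e^{\lambda X}\le(1-\lambda)^{-2n}$ for $0\le\lambda<1$, and $\E e^{\lambda_n(|X-n|-S)}\le C$.
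\item[(ii)] For each $x\in[n-S,n+S]$, some $X\in\X(n,r)$ has $\E e^{\lambda_n|X-x|/2}\le C$.
\item[(iii)] For fixed $r$, large $n$ and each $x\in[0,2n]$, some $X\in\X(n,r)$ has $\E|X-x|^k\le C_kn^{k/3}$ for all $k\ge1$. The constant $C_k$ depends only on $k$ and $r$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conc}.
\end{proof}

The third lemma turns concentration into feasibility.

\begin{lemma}\label{lem:local}
There is a constant $C_0$, depending only on $B$, with the following property. Suppose that $\alpha\ge C_0\rho>0$ and that, for every $x$ in a closed interval of length $\alpha+C_0\rho$, some $X\in\X(n,r)$ satisfies
\begin{equation}\label{eq:rho}
\E\left[|X-x|^me^{K|X-x|/\alpha}\right]\le\rho^m.
\end{equation}
Then Problem~\ref{prob:2} is feasible.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

The last lemma locates the largest mean precisely. Call $f\in C^\infty[0,\infty)$ \emph{admissible} if it is constant outside a bounded set. Given $\alpha>0$, let $\X_f(n,r)$ be the class with densities $x^{r-1}Q(x)e^{-x+f(x/\alpha)}$, where $\deg Q\le n-r$. Put
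\[
\Xi_n=2n-2\gamma n^{1/3}+4,\qquad \Delta(f)=\int_0^1\frac{f(1)-f(t)}{1-t}\,d\omega(t).
\]

\begin{lemma}\label{lem:edge}
Fix $r$ and an admissible $f$, and let $n\to\infty$ with $\alpha/(2n)\to1$. The largest mean in $\X_f(n,r)$ is $\xi=\Xi_n+\Delta(f)+o(1)$. It is attained by variables $X$ for which
\[
\alpha^{-1}\E\left[(X-\xi)^2\theta(X/\alpha)\right]\to\int_0^1\theta\,d\omega
\]
for every bounded continuous $\theta$. The smallest mean in $\X(n,r)$ tends to zero.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:edge}.
\end{proof}

\subsubsection{Fastest decay rate with a given number of feedforward zeros}
One formula covers the whole range from the controllers of~\cite{tag} to general ones.

\begin{theorem}\label{thm:law}
Under Assumption~\ref{ass:zeros}, there is a constant $C$, depending only on the plant zeros, such that for all $d\ge0$ and $n>m+d$,
\[
\left|T\alpha^\star(n,d)-2\sqrt{d(2n-d)}\right|\le C\sqrt n.
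\]
\end{theorem}
\begin{proof}
Since $S^2=D(2n-D)=d(2n-d)+O(n)$, it suffices to prove $\alpha^\star=2S+O(\sqrt n)$ under \eqref{eq:norm}.

\textit{Lower bound:} If $\alpha\ge16K\sqrt n$, Lemma~\ref{lem:conc}(ii) gives \eqref{eq:rho} on $[n-S,n+S]$ with $\rho=C\sqrt n$. By Lemma~\ref{lem:local}, the rate $\alpha=2S-C_0\rho$ is feasible, provided it is at least $\max(C_0\rho,16K\sqrt n)$. Otherwise $S=O(\sqrt n)$, and \eqref{eq:trivial} gives the bound.

\textit{Upper bound:} Take $\phi\in\mathcal E$ with simple zeros at $0$ and $1$. Write $\phi=\Pi\psi$, where the monic polynomial $\Pi$ collects the zeros of $\phi$ in $(0,1)$. These have even multiplicity, so $\Pi\ge0$ on $\mathbb R$.

Let $\sigma(t)=\frac12-|t-\frac12|$. We have $\psi\ge c\sigma$ where $\sigma\ge0$. By \eqref{eq:growth}, $\psi\ge-C|\sigma|e^{K|\sigma|}$ where $\sigma<0$. Now use $\sigma\ge\delta(1-e^{-\sigma/\delta})$ and $|\sigma|\le2\delta e^{|\sigma|/(2\delta)}$. For $0<\delta\le1/(2K)$ this gives
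\begin{equation}\label{eq:minor}
\psi\ge\delta\left(c-(c+2C)e^{-\sigma/\delta}\right)\quad\text{on }\mathbb R.
\end{equation}

Put $n'=n+\deg\Pi$ and $t(x)=\frac12+(x-n')/\alpha$, and suppose $\alpha\ge8K\sqrt{n'}$ is feasible. By Lemma~\ref{lem:dual} and translation invariance, $\E\phi(t(X))=0$ for some $X\in\X(n,r)$. Multiply the density of $X$ by $\Pi(t(x))$ and normalize. This gives $X'\in\X(n',r)$ with $\E\psi(t(X'))=0$. Inequality \eqref{eq:minor} with $\delta=1/(\lambda_{n'}\alpha)$, followed by Lemma~\ref{lem:conc}(i), yields
\[
c\le C\,\E e^{\lambda_{n'}(|X'-n'|-\alpha/2)}\le Ce^{\lambda_{n'}(\sqrt{n'^2-r^2}-\alpha/2)}.
\]
Hence $\alpha\le2\sqrt{n'^2-r^2}+O(\sqrt n)=2S+O(\sqrt n)$.
\end{proof}

\subsubsection{Fastest decay rate over all linear controllers}
For a strictly proper plant, allowing every controller with $n_c$ states means $d=n_c$. Then $r=n_{\rm o}-m$ does not depend on $n$, and much more can be said.

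\begin{theorem}\label{thm:sharp}
Under Assumption~\ref{ass:zeros}, fix $r\ge1$ and write $\alpha^\star_n=\alpha^\star(n,n-m-r)$. Then $T\alpha_n^\star=2n+O(n^{1/3})$ and
\[
\lim_{n\to\infty}\left(T\alpha^\star_n-2n+2\gamma n^{1/3}\right)=4+\kappa\in[-\infty,\infty).
\]
The limit is finite for almost every location of the zeros, and always when $m=2$.
\end{theorem}
\begin{proof}
The last sentence follows from Lemma~\ref{lem:T}(iv) and Example~\ref{ex:pair}. The rest follows from three bounds, which we prove under \eqref{eq:norm}.

\textit{Coarse lower bound:} For $\alpha\ge n$ and $n$ large, Lemma~\ref{lem:conc}(i),(iii) and the Cauchy--Schwarz inequality give \eqref{eq:rho} on $[0,2n]$ with $\rho=Cn^{1/3}$. Lemma~\ref{lem:local} then gives $\alpha_n^\star\ge2n-Cn^{1/3}$.

\textit{Upper bound:} Take $\phi\in\mathcal E$ with $\phi'(1)=-1$, and let $t_j$ be its zeros in $[0,1)$. Factor
\[
\phi(t)=(1-t)\Pi(t)\Gamma(t),\qquad \Pi(t)=\prod_j\frac{t-t_j}{1-t_j}.
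\]
Then $\Pi\ge0$ on $[0,\infty)$. The function $\Gamma$ is smooth and bounded there, it is positive on $[0,1]$, and $\Gamma(1)=1$.

Let $0\le\eta\le1$ be a smooth cutoff that equals one on $[0,1]$ and has compact support in $\{\Gamma>0\}$. Define an admissible $f$ by $e^f=\eta\Gamma+(1-\eta)\sup_{[0,\infty)}\Gamma$. Then $e^f\ge\Gamma$, with equality on $[0,1]$, so
\begin{equation}\label{eq:minor2}
\phi(t)\ge(1-t)\Pi(t)e^{f(t)},\qquad t\ge0.
\end{equation}
Formula \eqref{eq:log} with $w=1/(1-t_j)\ge1$ shows that $\kappa(\phi)=2\deg\Pi+\Delta(f)$.

The rate $\alpha=\alpha^\star_n-1/n$ is feasible, and $\alpha/(2n)\to1$ by Theorem~\ref{thm:law}. Take $X$ from Lemma~\ref{lem:dual}, multiply its density by $(\Pi e^f)(x/\alpha)$ and normalize. This gives $X'\in\X_f(n+\deg\Pi,r)$, and \eqref{eq:minor2} shows that $\E X'\ge\alpha$. By Lemma~\ref{lem:edge},
\[
\alpha\le\Xi_{n+\deg\Pi}+\Delta(f)+o(1)=\Xi_n+\kappa(\phi)+o(1).
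\]
Taking the infimum over $\phi$ gives $\limsup(\alpha_n^\star-\Xi_n)\le\kappa$. This proves the theorem if $\kappa=-\infty$.

\textit{Sharp lower bound:} Let $\kappa$ be finite. Suppose that, for some $y\in\mathbb R$, the rate $\alpha=\Xi_n+y$ is infeasible for infinitely many $n$. We must show that $y\ge\kappa$. Lemma~\ref{lem:dual} gives $\phi_n\in V$ of unit norm with
\begin{equation}\label{eq:cert}
\E\phi_n(X/\alpha)\ge0\quad\text{for all }X\in\X(n,r).
\end{equation}
Along a subsequence, $\phi_n\to\phi\ne0$, and each derivative converges uniformly on $[0,\infty)$.

We first claim that $\phi_n(t)\ge-o(1/n)$ for each fixed $t\in[0,1)$. For $t=0$, apply \eqref{eq:cert} to the variable of smallest mean, which is $o(1)$ by Lemma~\ref{lem:edge}. For $t>0$, take the variables of Lemma~\ref{lem:conc}(iii) at $x=\alpha t\pm C_1n^{1/3}$. Their means lie on opposite sides of $\alpha t$, so some mixture has mean $\alpha t$ and variance $O(n^{2/3})$. Taylor's formula and \eqref{eq:cert} give $\phi_n(t)\ge-O(n^{-4/3})$, which proves the claim.

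It follows that $\phi\in\mathcal E$. Moreover $\int\phi_n\,d\mu=0$, where $\mu$ has finitely many atoms and one of them is at $1$. Hence
\begin{equation}\label{eq:end}
\alpha\phi_n(1)\le o(1).
\end{equation}
By Lemma~\ref{lem:T}(iii), $\phi'(1)<0$. We rescale all the functions by one positive constant so that $\phi'(1)=-1$.

Fix $\epsilon>0$ and an admissible $f$ with $e^{f(t)}=\phi(t)/(1-t)+\epsilon(1-t)$ on $[0,1]$. Put $\psi_n=\phi_ne^{-f}$ and $\psi=\phi e^{-f}$. Then $\psi(1)=0$, $\psi'(1)=-1$ and $\psi(t)\le1-t$ on $[0,1]$.

Let $X$ and $\xi$ be given by Lemma~\ref{lem:edge}, and put $\tau=\xi/\alpha$. The density of $X$ times $e^{-f(x/\alpha)}$ is a positive multiple of a density in $\X(n,r)$. So \eqref{eq:cert} gives
\begin{equation}\label{eq:taylor}
0\le\alpha\E\psi_n(X/\alpha)=\alpha\psi_n(\tau)+\alpha^{-1}\E\left[(X-\xi)^2\theta_n(X/\alpha)\right],
\end{equation}
where $\theta_n(t)=\bigl(\psi_n(t)-\psi_n(\tau)-\psi_n'(\tau)(t-\tau)\bigr)/(t-\tau)^2$.

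Since $\tau\to1$, $\psi_n''\to\psi''$ uniformly and $\psi'''$ is bounded, $\theta_n$ converges uniformly to $\theta(t)=(\psi(t)-(1-t))/(1-t)^2$. This function is bounded and continuous, and it is non-positive on $[0,1]$. The last term of \eqref{eq:taylor} therefore tends to $\int\theta\,d\omega\le0$. By \eqref{eq:end} and the mean value theorem,
\[
\alpha\psi_n(\tau)\le o(1)+(-1+o(1))(\xi-\alpha)=y-\Delta(f)+o(1).
\]
Thus $y\ge\Delta(f)$. As $\epsilon\downarrow0$, $\Delta(f)$ increases to $\kappa(\phi)\ge\kappa$ by monotone convergence.
\end{proof}

\begin{example}[Plants with two zeros]
For a strictly proper plant whose only zeros are $u\pm iv$, the fastest decay rate over all linear controllers is
\[
\alpha_n^\star=-u+\frac v\pi\left(2n-2\gamma n^{1/3}+4+\kappa_0\right)+o(1).
\]
This takes the place of \eqref{eq:old}. It also shows that the coefficient of $n$ in Corollary~\ref{cor:sector} cannot be reduced. \hfill$\square$
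\end{example}

\subsection{Controller order}
Let $n^\star(\alpha)$ be the least $n=n_{\rm o}+n_c$ for which some linear controller meets objectives (i)--(iii). Orders below $n_{\rm o}-1$ are allowed in this definition.

\begin{corollary}\label{cor:order}
Let the plant be strictly proper and satisfy Assumption~\ref{ass:zeros}, and put $w=T\alpha/2$. As $\alpha\to\infty$, $n^\star(\alpha)=w+O(w^{1/3})$. If $\kappa$ is finite, then
\[
n^\star(\alpha)=\left\lceil w+\gamma w^{1/3}-2-\kappa/2+o(1)\right\rceil.
\]
Controllers with $d=0$ require $n\ge c\alpha^2$, where $c>0$ depends only on the zeros.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

The same gap appears without any speed requirement when zeros approach the positive real axis. For a single pair, feasibility depends on $u$, $v$ and $\alpha$ only through $(u+\alpha)/v$, by \eqref{eq:inv}. So let $\alpha=0$, fix $n_{\rm o}\ge3$ and let $u/v\to\infty$. The least number of closed-loop poles is
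\[
\left\lceil\frac{\pi u}{2v}+\gamma\Bigl(\frac{\pi u}{2v}\Bigr)^{1/3}-2-\frac{\kappa_0}2+o(1)\right\rceil,
\]
whereas \eqref{eq:old} requires $\lfloor(u/v)^2\rfloor+3$.

\section{Conclusion}\label{sec:conclusion}
The feasibility test of~\cite{tag} extends to general two-parameter controllers, for strictly proper closed loops and orders that allow pole placement (Theorem~\ref{thm:feas}). At lower orders, the test remains necessary.

For strictly proper plants that have zeros, none of them real, the square-root limit on the decay rate is due to the constant feedforward numerator. The limit imposed by the plant is linear in the order, with slope $2/T$ (Theorem~\ref{thm:law}). For almost every location of the zeros, this limit is now known up to $o(1)$, and the minimum order to within one state at large rates (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:order}). On the exceptional set where $\kappa=-\infty$, the correction to the linear term has order $n^{1/3}$, but we have not determined its coefficient.

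\begin{thebibliography}{10}
\bibitem{darbha} S.~Darbha, ``On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response,'' \emph{Automatica}, vol.~39, 2003.
\bibitem{LCM} H.~Taghavian, R.~Drummond, and M.~Johansson, ``Logarithmically completely monotonic rational functions,'' arXiv:2302.08773, 2023.
\bibitem{henrion} D.~Henrion, S.~Tarbouriech, and V.~Ku\v{c}era, ``Control of linear systems subject to time-domain constraints with polynomial pole placement and LMIs,'' \emph{IEEE Trans. Autom. Control}, vol.~50, 2005.
\bibitem{wenczel} R.~B. Wenczel and R.~D. Hill, ``Continuous-time performance limitations for overshoot and related tracking measures,'' arXiv:1103.4198, 2011.
\bibitem{tag} H.~Taghavian, ``Fundamental limitations of monotonic tracking systems,'' arXiv:2508.08844, 2025.
\bibitem{singer} N.~C. Singer and W.~P. Seering, ``Preshaping command inputs to reduce system vibration,'' \emph{J. Dyn. Syst. Meas. Control}, vol.~112, 1990.
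\bibitem{BP} M.~L. Battagliola and O.~Peralta, ``Least variable matrix-exponential distributions with real spectrum,'' arXiv:2608.29143, 2026.
\bibitem{szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{BM} E.~Bierstone and P.~D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol.~67, 1988.
\bibitem{dlmf} \emph{NIST Digital Library of Mathematical Functions}, \S18.16(iv).
\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:equiv}}\label{app:equiv}
\textit{only if part:} If a controller solves Problem~\ref{prob:1}, then $K_{\rm o}N$ and $A$ solve Problem~\ref{prob:2}.

\textit{if part:} Theorem~\ref{thm:feas}, whose proof does not use this lemma, gives a solution with $A=(s-p_0)^n$ and $p_0<-\alpha$. As in \cite[Lemma~3]{tag}, each pole can be moved to any $p\in(p_0,-\alpha)$, because multiplication by $1+(p-p_0)/(s-p)$ preserves external positivity. The denominators that work with this $N$ therefore contain a non-empty open set of monic polynomials.

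By coprimeness, $A_{\rm o}G+K_{\rm o}BF=A$ has a unique solution with $\deg F<n_{\rm o}$. Since $n_c\ge n_{\rm o}-1$, both $F$ and $G$ have degree at most $n_c$. The coefficient of $s^{n_c}$ in $G$ is an affine function of $A$, and it equals one at $A=s^{n_c}A_{\rm o}$. We can thus choose $A$ in the open set with $\deg G=n_c$. Finally, $(NB/A)(0)>0$, so $N$ can be scaled to give $H(0)=1$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:T}}\label{app:T}
(i) For a zero $u+iv$ with $v>0$, the Laplace transform of the measure with mass $1$ at $0$ and mass $e^{\pi u/v}$ at $\pi/v$ vanishes at $u\pm iv$. Convolving these measures, as in~\cite{singer}, gives the upper bound. On an interval shorter than $\pi/v$, some translate of $e^{-ut}\sin vt$ is positive, which gives the lower bound.

The infimum is attained by weak compactness, and Carath\'eodory's theorem gives a finitely supported minimizer. It has atoms at both endpoints by minimality and translation invariance.

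(ii) For $\ell<T$, the convex hull of the evaluation functionals at points of $[0,\ell]$ is compact and does not contain zero. So some $\phi\in V$ of unit norm is positive on $[0,\ell]$. A limit as $\ell\uparrow T$ belongs to $\mathcal E$.

Let $\phi\in\mathcal E$. Since $\int\phi\,d\mu=0$, it vanishes at all atoms, and $\phi'$ vanishes at the interior ones. Since $\int\phi'\,d\mu=0$,
\begin{equation}\label{eq:balance}
\mu\{0\}\phi'(0)+\mu\{T\}\phi'(T)=0.
\end{equation}
Suppose $\phi'(T)=0$. Then every zero of $\phi$ in $[0,T]$ is multiple, and $\phi''/\phi$ tends to $+\infty$ at each of them. Hence $\phi''+C\phi\in\mathcal E$ for large $C$, and its order of vanishing at $T$ is lower by two. That order is positive for every member of $\mathcal E$, so repeating the step leads to order one.

Thus, for each $\phi\in\mathcal E$, some linear combination $\tilde\phi$ of $\phi$ and its derivatives lies in $\mathcal E$ and has $\tilde\phi'(T)<0$. By \eqref{eq:balance}, $\tilde\phi'(0)>0$.

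(iii) Each integral $\kappa(\phi)$ converges, because the logarithm is $O(T-t)$ near $T$ and has finitely many logarithmic singularities. By (ii), $\kappa<\infty$.

If $\phi'(T)\ne0$ throughout $\mathcal E$, then $\{\phi\in\mathcal E:\phi'(T)=-1\}$ is bounded, by compactness of the unit sphere. On this set $\log(\phi(t)/(T-t))\le C(T-t)$, so $\kappa>-\infty$. If instead some $\psi\in\mathcal E$ has $\psi'(T)=0$, then $\kappa(\phi+\lambda\psi)\to-\infty$ as $\lambda\to\infty$, by monotone convergence.

(iv) Let $z\in\mathbb C^{m/2}$ list the zeros in the upper half-plane. For each $k$, consider the set of $(w,t,z)\in\mathbb R^k\times\mathbb R^k\times\mathbb C^{m/2}$ such that $\hat\mu(s)=\sum_jw_je^{-st_j}$ vanishes at every $z_i$. This set is real analytic, so it is a countable union of smooth manifolds~\cite{BM}. By Sard's theorem, almost every $z$ has distinct entries and is a regular value of the projection onto $z$ from each of these manifolds, for all $k$.

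Suppose $\kappa=-\infty$ at such a $z$, and let $w_j,t_j$ be the masses and atoms of $\mu$. By (iii), some $\phi=\re\sum_ic_ie^{-z_it}\in\mathcal E$ has $\phi'(T)=0$. By \eqref{eq:balance}, $\phi$ and $\phi'$ vanish at all $t_j$.

Every direction $\dot z$ lifts to a tangent vector $(\dot w,\dot t,\dot z)$. Differentiate $\hat\mu(z_i)=0$ along it, multiply by $c_i$, sum over $i$ and take real parts:
\[
\sum_j\bigl(\dot w_j\phi(t_j)+w_j\dot t_j\phi'(t_j)\bigr)+\re\sum_ic_i\hat\mu'(z_i)\dot z_i=0.
\]
The first sum vanishes and $\dot z$ is arbitrary, so $c_i\hat\mu'(z_i)=0$ for all $i$. Therefore $\int t\phi^{(l)}(t)\,d\mu=0$ for all $l\ge0$, and in particular $\int t\tilde\phi'(t)\,d\mu=0$. But this integral equals $T\mu\{T\}\tilde\phi'(T)<0$, a contradiction. \hfill$\square$

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
For $\deg Q\le D$, the Laplace transform of $e^{-\alpha t}t^{r-1}Q(t)$ is $P(s)/(s+\alpha)^n$ with $\deg P\le D$. By \eqref{eq:laplace}, $Q\in\mathcal L$ exactly when $B$ divides $P$. All $z_i$ lie in the half-plane of convergence, so $\mathcal L$ is the common kernel of the functionals
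\[
Q\mapsto\int_0^\infty e^{-\alpha t}t^{r-1}Q(t)\phi(t)\,dt,\qquad\phi\in V.
\]
Consequently, every functional that vanishes on $\mathcal L$ has this form. After the substitution $x=\alpha t$, the first claim follows from Theorem~\ref{thm:feas}(b) and the second from Theorem~\ref{thm:feas}(c). \hfill$\square$

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
\textit{Extreme means:} By Proposition~\ref{prop:ML}, the densities in $\X(n,r)$ are the mixtures of densities $p(x)^2x^ae^{-x}$ with $\deg p<M$, where
\begin{equation}\label{eq:pairs}
(a,M)=(r-1,\lfloor D/2\rfloor+1)\quad\text{or}\quad(a,M)=(r,\lfloor(D+1)/2\rfloor).
\end{equation}
The second pair is omitted if $D=n-r=0$. The number $2M+a$ equals $n+1$ for one pair and $n$ for the other.

The means of these densities are the Rayleigh quotients of the $M\times M$ Jacobi matrix of the Laguerre polynomials. Its diagonal entries are $2j+a+1$, $0\le j<M$, and its off-diagonal entries are $\beta_j=\sqrt{j(j+a)}$, $1\le j<M$.

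The quantity $2j+a-2\beta_j$ is non-increasing in $j$. Gershgorin's theorem therefore places the spectrum in $[2M+a-2\beta_M-1,\ 2M+a+2\beta_M]$. It also gives the upper bound $2M+a-1+2\beta_{M-1}\le2n-1$.

Conversely, take the last $L=\lceil\sqrt M\rceil$ rows and columns. There, $\beta_M-\beta_j\le L(2M+a)/\beta_M=O(\sqrt n)$. So this block is within $O(\sqrt n)$ of the tridiagonal Toeplitz matrix with entries $2M+a$ and $\beta_M$, whose extreme eigenvalues are
\[
2M+a\pm2\beta_M\cos\frac\pi{L+1}=2M+a\pm2\beta_M+O(\sqrt n).
\]
Finally, $2\beta_M=\sqrt{(2M+a)^2-a^2}=S+O(\sqrt n)$. The largest and smallest means in $\X(n,r)$ thus satisfy, uniformly in $r$,
\begin{equation}\label{eq:means}
\xi^\pm=n\pm S+O(\sqrt n),\qquad\xi^+\le2n-1.
\end{equation}

(i) Let $X\in\X(n,r)$ and $\Lambda(\lambda)=\log\E e^{\lambda X}$ for $\lambda<1$. Let $X_\lambda$ have the density of $X$ multiplied by $e^{\lambda x-\Lambda(\lambda)}$. Then $(1-\lambda)X_\lambda\in\X(n,r)$, so
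\[
\xi^-\le(1-\lambda)\Lambda'(\lambda)\le\xi^+.
\]
Integration gives the bound on $\E e^{\lambda X}$. We also get
\begin{equation}\label{eq:slope}
\xi^--2\sqrt n\le\Lambda'(\lambda)\le\xi^++2\sqrt n,\qquad|\lambda|\le2\lambda_n.
\end{equation}
Hence $\E e^{\lambda_n(X-\xi^+)}$ and $\E e^{\lambda_n(\xi^--X)}$ are bounded. With \eqref{eq:means}, this proves (i).

(ii) Choose $X$ with mean $\xi^+$. By convexity of $\Lambda$ and \eqref{eq:slope}, $|\Lambda'-\xi^+|\le2\sqrt n$ on $[0,2\lambda_n]$. Thus
\[
\E e^{\pm\lambda_n(X_{\lambda_n}-\xi^+)}=e^{\Lambda(\lambda_n\pm\lambda_n)-\Lambda(\lambda_n)\mp\lambda_n\xi^+}\le e^{1/2}.
\]
Since $\lambda_n\xi^+=O(\sqrt n)$, the variable $(1-\lambda_n)X_{\lambda_n}$ proves (ii) for $x=n+S$. Starting from mean $\xi^-$, the variable $(1+\lambda_n)X_{-\lambda_n}$ does the same for $x=n-S$.

For other $x$, use $\X(n,r')\subset\X(n,r)$ for $r\le r'\le n$. The points $n\pm\sqrt{n^2-r'^2}$ divide $[n-S,n+S]$ into pieces of length at most $\sqrt{2n}$, and moving $x$ by this distance changes only the constant.

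(iii) The Laguerre polynomials $(-1)^jL_j^{(0)}$ are orthonormal for the weight $e^{-x}$. On coefficient sequences in this basis, extended by zero to $j<0$, multiplication by $x$ acts as
\[
(Jv)_j=(4j+2)v_j+j(v_{j+1}-2v_j+v_{j-1})+(v_{j+1}-v_j).
\]
Put $L=n^{1/3}$ and $j_0=\min\{x/4,(n-r)/2-L\}$. For large $n$ we have $0\le j_0\le L^3$ and $|4j_0-x|\le2r+4L$. Fix a non-zero $\eta\in C_c^\infty(0,1)$ and let $v_j=\eta((j-j_0)/L)$.

In the variable $y=(j-j_0)/L$, the operator $(J-4j_0)/L$ sends $\eta$ to
\[
\Bigl(4y+\frac2L\Bigr)\eta(y)+\frac{j_0+Ly}{L^3}\,L^2\bigl[\eta(y+\tfrac1L)-2\eta(y)+\eta(y-\tfrac1L)\bigr]+\frac{\eta(y+\frac1L)-\eta(y)}L.
\]
On functions supported in a fixed interval, this map is bounded from $C^{l+2}$ to $C^l$, uniformly in $n$ and $j_0$. It widens supports by $1/L$ on each side. So $(J-4j_0)^kv$ has $O(L)$ non-zero entries, each of size $O(L^k)$, while $\|v\|^2\ge cL$.

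Let $p$ be the polynomial with coefficients $v/\|v\|$. Then $2\deg p\le n-r$, and a variable $X$ with density $p^2e^{-x}$ has $\E(X-4j_0)^{2k}=O(L^{2k})$. Add $r-1$ independent standard exponential variables to $X$. This replaces $p^2$ by its $(r-1)$-fold integral from $0$. The sum lies in $\X(n,r)$ and has the required moments. \hfill$\square$

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
By Lemma~\ref{lem:dual}, it suffices to find, for each non-zero $\phi\in V$, an $X\in\X(n,r)$ with $\E\phi(X/\alpha)<0$. Put $\delta=C_0\rho/\alpha\le1$, and write the given interval as $[\alpha t_1,\alpha(t_1+1+\delta)]$. Since $\mu$ annihilates all translates of $\phi$,
\[
\int\!\!\int_0^\delta\phi(t_1+t+s)\,ds\,d\mu(t)=0.
\]
So there is $t_0\in[t_1,t_1+1]$ such that $\psi(y)=\phi(t_0+\delta y)$ has $\int_0^1\psi\le0$. Scale $\phi$ by a positive constant so that $\max_{k<m}\max_{[0,1]}|\psi^{(k)}|=1$.

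Consider all pairs $(\delta,\psi)$ with $\delta\in[0,1]$ and $\prod_i(d/dy+\delta z_i)\psi=0$ that satisfy this normalization and $\int_0^1\psi\le0$. They form a compact set, and each such $\psi$ has a negative minimum on $[0,1]$. Hence $\psi(y_0)\le-c$ for some $y_0\in[0,1]$, where $c>0$ depends only on $B$.

By \eqref{eq:growth} and $\delta\le1$, we have $|\psi^{(m)}(y_0+y)|\le Ce^{K\delta|y|}$. Taylor's formula gives
\[
\psi(y_0+y)\le-c+\sum_{k=1}^{m-1}|y|^k+C|y|^me^{K\delta|y|},\qquad y\in\mathbb R.
\]
Take $X$ as in \eqref{eq:rho} for $x=\alpha(t_0+\delta y_0)$, and substitute $y=(X-x)/(C_0\rho)$. Then
\[
\E\phi(X/\alpha)\le-c+\sum_{k=1}^{m-1}C_0^{-k}+CC_0^{-m},
\]
which is negative if $C_0$ is large enough. \hfill$\square$

\section{Proof of Lemma~\ref{lem:edge}}\label{app:edge}
We use two facts about the Laguerre polynomial $L_M^{(a)}$ for fixed $a\ge0$ and $M\to\infty$~\cite{dlmf}. Its smallest zero is $O(1/M)$. Its largest zero is $y-2^{2/3}\gamma y^{1/3}+O(y^{-1/3})$, where $y=4M+2a+2$.

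The first fact gives the statement about the smallest mean. For the pairs \eqref{eq:pairs}, $y$ equals $2n+4$ or $2n+2$. So the second fact gives the largest mean $\Xi_n+o(1)$ when $f=0$.

Now fix $a\in\{r-1,r\}$ and let $W(x)=x^ae^{-x+f(x/\alpha)}$. Note that $4M/\alpha\to1$. Let $P$ be the orthonormal polynomial of degree $M$ for $W$, with zeros $x_1<\dots<x_M=\xi$. Let $p_k$ be $P/(x-x_k)$, scaled so that $\int p_k^2W=1$. By Gauss quadrature, $p_k^2W$ has mean $x_k$, and $\xi$ is the largest mean of a density $p^2W$ with $\deg p<M$.

Let $v$ be the variance of $p_M^2W$, so that $(x-\xi)^2p_M^2=vP^2$. Let $\nu$ be the law of $x/\alpha$ under $P^2W$. It suffices to show that $\nu\to\omega$ weakly, that $v/\alpha\to1$, and that $f$ shifts $\xi$ by $\Delta(f)+o(1)$. The argument adapts Stieltjes' relations between zeros and Markov's formula for their variation \cite[\S\S6.7, 6.12]{szego}.

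We have $(xW)'=(b(x)-x)W$, where $b(x)=a+1+(x/\alpha)f'(x/\alpha)$ is uniformly bounded. For a rational function $q$ with no pole in $[0,\infty)$, integration by parts gives
\begin{equation}\label{eq:ibp}
\int_0^\infty\bigl(xq'+(b-x)q\bigr)W\,dx=0.
\end{equation}

\textit{Step 1: The variance.} Take $q=(x-\xi)p_M^2$. The term $2(x-\xi)p_M\cdot xp_M'$ integrates to zero by orthogonality. What remains is $v=\xi+\int b\,(x-\xi)p_M^2W$, so
\begin{equation}\label{eq:var}
v=\xi+O(\sqrt v).
\end{equation}

\textit{Step 2: The zeros.} Take $q=p_k^2$. Gauss quadrature gives $\int xp_kp_k'W=x_kp_k'(x_k)/p_k(x_k)$. Hence, uniformly in $k$,
\[
2x_k\sum_{j\ne k}\frac1{x_k-x_j}=x_k+O(1).
\]
Fix $\zeta>0$, and put $z=-\alpha\zeta$ and $g=P'(z)/P(z)<0$. Divide by $z-x_k$, sum over $k$ and symmetrize the double sum:
\[
z\sum_{j\ne k}\frac1{(z-x_j)(z-x_k)}=zg-M+O(1).
\]
The left side is $zg^2+O(1)$. Thus $(1-2g)^2=1-4M/z+o(1)$, and so $1-2g\to\sqrt{1+1/\zeta}$.

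\textit{Step 3: The measure $\nu$.} Take $q=P^2/(z-x)$ and put $\Omega=\int qW$. The quotient $(xP'(x)-zgP(x))/(z-x)$ is a polynomial of degree less than $M$. By orthogonality, $\int xPP'W/(z-x)=zg\Omega$. Also $\int xqW=z\Omega-1$, and the other terms of \eqref{eq:ibp} are $O(1/M)$. Therefore $z\Omega(1-2g)=1+O(1/M)$, which gives
\[
\int\frac\zeta{\zeta+t}\,d\nu(t)=z\Omega\to\frac1{\sqrt{1+1/\zeta}}=\int\frac\zeta{\zeta+t}\,d\omega(t)
\]
for every $\zeta>0$. By uniqueness of the Stieltjes transform, every vague limit of $\nu$ is $\omega$. As $\omega$ is a probability measure, the convergence is weak.

\textit{Step 4: The shift.} Replace $f$ by $sf$ with $0\le s\le1$, and put $\tau=\xi/\alpha$. The zero $\xi(s)$ is a simple eigenvalue of the form $\int xp^2W$ relative to $\int p^2W$. Differentiating it, and using $\int(x-\xi)p_M^2W=0$, gives
\[
\frac{d\xi}{ds}=\int(x-\xi)f(x/\alpha)p_M^2W\,dx=\frac v\alpha\int\frac{f(t)-f(\tau)}{t-\tau}\,d\nu(t).
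\]
Comparing Rayleigh quotients gives $\xi(s)\le e^{2\sup|f|}\xi(0)=O(M)$. By \eqref{eq:var}, $v=O(M)$, so $d\xi/ds=O(1)$ uniformly in $s$. Hence $\tau\to1$, and $v/\alpha\to1$ by \eqref{eq:var} again. Step~3 now gives $d\xi/ds\to\Delta(f)$ for each $s$. By dominated convergence, $\xi(1)-\xi(0)\to\Delta(f)$. \hfill$\square$

\section{Proofs of Corollaries~\ref{cor:sector} and~\ref{cor:order}}\label{app:cor}
\textit{Corollary~\ref{cor:sector}:} Put $u=\re z_i+\alpha$ and $v=|\im z_i|$. We may assume $u>0$. By Lemma~\ref{lem:equiv}, Theorem~\ref{thm:feas} and \eqref{eq:laplace}, some positive $Q$ of degree $n-r$ satisfies $\int_0^\infty t^{r-1}Q(t)e^{-(u+iv)t}dt=0$. So $v>0$, and $\E\sin(vX/u)=0$ for some $X\in\X(n,r)$.

We have $\sin t\ge t(1-t/\pi)$ for all $t\ge0$. On $[0,\pi/2]$ this follows from $\sin t\ge t-t^3/6$, on $[\pi/2,\pi]$ from symmetry, and beyond $\pi$ from $\sin t\ge\pi-t$. Hence $\E X^2/\E X\ge\pi u/v$. The left side is the mean of a variable in $\X(n+1,r)$, so it is at most $2n+1$ by Lemma~\ref{lem:conc}(i), which does not involve the plant.

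\textit{Corollary~\ref{cor:order}:} Each $\alpha^\star(n,d)$ is finite by Theorem~\ref{thm:law}. By the ``only if'' part of Lemma~\ref{lem:equiv}, any fixed order therefore fails for large $\alpha$. So $n^\star\to\infty$, and eventually Assumption~\ref{ass} holds at both $n^\star-1$ and $n^\star$. With $r=n_{\rm o}-m$, this gives
\[
\alpha^\star_{n^\star-1}\le\alpha<\alpha^\star_{n^\star}.
\]
By Theorem~\ref{thm:sharp}, $n^\star=w+O(w^{1/3})$, and so $(n^\star)^{1/3}=w^{1/3}+o(1)$. If $\kappa$ is finite, the same two inequalities become
\[
n^\star-1-o(1)\le w+\gamma w^{1/3}-2-\kappa/2\le n^\star+o(1),
\]
which is the stated formula. The last claim is Theorem~\ref{thm:law} with $d=0$. \hfill$\square$

\end{document}
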